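\documentclass[onecolumn,aps,pra,showkeys]{revtex4-2}
\usepackage{amsmath, amsthm, amssymb, mathtools}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\title{\Large The information-theoretic twin paradox in curved spacetime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two twins separate, exchange messages over Gaussian channels with equal average
power, bandwidth and noise level, and meet again.
Jarett and Cover conjectured that Alice, who stays at home, can send more bits per
second than the traveler Bob.
Kova\v{c}evi\'c, Pinelis and Kountouris proved this in flat spacetime for constant
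speed and sufficiently high power.
We show that, in a geodesically convex spacetime, the inequality holds for every
freely falling Alice, every journey and every power if and only if tidal forces are
nowhere compressive.
If Alice experiences tidal compression in even one direction, there are arbitrarily
short journeys on which Bob ages less and yet has the larger capacity at every power.
For bounded compression and a suitably bounded distance between the twins, we find
the smallest ratio of powers that guarantees Alice's advantage.
In flat spacetime we also determine the closure of the set of capacity pairs
compatible with an aging factor $\gamma$, provided that $\gamma$ times the
signal-to-noise ratio is at least $s_* = 3.92\ldots$, and we show that the
description fails below this threshold.
\end{abstract}

\keywords{Doppler effect, general relativity, twin paradox, channel capacity, Gaussian noise}

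\maketitle

\section{Introduction}

The capacity of a noisy link is set by the power and the bandwidth that arrive at
the receiver~\cite{shannon}.
Motion and gravity change both quantities on the way, so two observers with
identical equipment need not be able to talk to each other equally fast.
Jarett and Cover~\cite{jarett+cover} examined this effect for the twins of the clock
paradox.
They conjectured that under symmetric constraints the traveler always has the lower
capacity, each rate being measured on the sender's clock, and they verified this for
circular and for radial motion at constant speed.

Kova\v{c}evi\'c, Pinelis and Kountouris~\cite{kpk} proved the conjecture for every
closed trajectory in Minkowski space, assuming that the speed is constant and that
the power is high enough for both twins to transmit at all times.
Recently, in a study of the age of information, Li, Chen, Uysal and
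Skoglund~\cite[Lemma~3]{li} showed that in Minkowski space the traveler receives
stochastically larger Doppler factors than his twin, also at variable speed.
They use constant power and the receivers' clocks, but the flat-space conjecture is
a short step from their lemma, and we regard that case as essentially known (see
Remark~\ref{rem:flat}).
In this work we ask which property of spacetime is responsible for the inequality,
and how closely the asymmetry in capacity is tied to the asymmetry in age.

\textit{Results:}
Our main result (Theorem~\ref{thm:main}) concerns a freely falling Alice in a
geodesically convex spacetime.
If tidal forces are nowhere compressive, she has the larger capacity for every
trajectory, speed profile and power.
If they are compressive in some direction at some event of her life, the inequality
is reversed at all powers on certain arbitrarily short journeys, although Bob
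returns younger.
If the compression is at most $K > 0$ and Bob stays within radar distance
$r < \pi/(2\sqrt K)$, Alice keeps her advantage when Bob's power is multiplied by
$\cos^2(\sqrt K r)$, and no larger factor works in general.
It follows that, among convex Ricci-flat spacetimes, only the flat ones satisfy the
inequality for all freely falling observers.
For a comoving Alice in a spatially flat or hyperbolic Robertson--Walker universe,
it holds for all journeys and powers exactly when the expansion never decelerates
(Corollary~\ref{cor:examples}).

Our second result (Theorem~\ref{thm:range}) strengthens the conjecture in flat
spacetime as well.
When the product of the aging factor $\gamma$ and the signal-to-noise ratio $\sigma$
is at least $s_* = 3.92\ldots$, the two capacities per unit bandwidth are separated
by $\ln(1+\gamma\sigma)$, whatever the trajectory.
The constant $s_*$ is optimal, and above it we obtain the closure of the set of all
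possible capacity pairs.

\textit{Relevance and context:}
Curvature can reverse the ordinary twin paradox on long journeys, because a geodesic
eventually may cease to maximize proper time; see, e.g.,~\cite{gomes}.
The reversal found here is local and occurs while the ordinary twin paradox still
holds.
The geometric tools we use are classical: the radar method~\cite{perlick}, Synge's
world function~\cite{synge}, and Hessian comparison for the Lorentzian
distance~\cite{alias}.
Curvature bounds are also known to be expressible through comparison of
triangles~\cite{harris, alexander+bishop, beran}.
Our contribution is to identify the quantity, attached to a triangle with two
lightlike sides, that decides the comparison of capacities, and to construct
journeys showing that the resulting conditions are sharp.

\section{Model description and problem formulation}

We keep the channel of~\cite{jarett+cover, kpk} and describe the kinematics without
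reference to an inertial frame.
The speed of light is $1$.

\subsection{The twin problem and radar times}

Let $M$ be a smooth time-oriented spacetime of signature $(-,+,+,+)$ without closed
causal curves.
Alice's worldline $A$ is a smooth future-directed timelike curve, parametrized by
proper time on an open interval, with four-velocity $U$.
Let $D$ be the open set of events lying both in the chronological future and in the
chronological past of $A$.
Light rays are future-directed null geodesics, affinely parametrized by $[0,1]$.
We exclude multiple images by the following standing assumption.

\begin{quote}
(R) For every $x \in D$ there is exactly one ray from $A$ to $x$ and exactly one from
$x$ to $A$, both reducing to a point if $x \in A$.
They depend continuously on $x \in D$, and smoothly on $x \in D \setminus A$.
\end{quote}

The first ray leaves Alice at her time $u(x)$ and the second reaches her at time
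$v(x)$.
The \emph{radar distance} $\rho \coloneqq (v-u)/2$ vanishes on $A$ and is positive
elsewhere.

The spacetime is called (geodesically) \emph{convex} if it is a normal neighborhood
of each of its points.
Minkowski space is convex, and every event of every spacetime has arbitrarily small
convex neighborhoods.
In a convex spacetime, two distinct events $x', x$ are joined by a unique geodesic.
It is future-directed timelike (causal) exactly when some future-directed timelike
(causal) curve leads from $x'$ to $x$, and $\exp_{x'}^{-1} x$ is smooth on
$M \times M$~\cite[Ch.~5 and Lemma~14.2]{oneill}.
Hence the world function
\begin{equation}
  \Sigma(x',x) \coloneqq \tfrac12 \ip{\exp_{x'}^{-1} x}{\exp_{x'}^{-1} x}
\end{equation}
is smooth.
Its gradient in $x$ is the final velocity of the geodesic from $x'$ to $x$,
parametrized by $[0,1]$.

Convexity implies (R).
Indeed, let $u(x)$ be the last time at which Alice can influence $x \notin A$.
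The geodesic from $A(u(x))$ to $x$ is null, and those from her earlier events are
timelike.
Smoothness follows from the implicit function theorem, since
$\partial_s \Sigma(A(s),x) = -\ip{U}{\exp_{A(s)}^{-1}x} \neq 0$ at $s = u(x)$.
The same applies to $v$.
Continuity at $A(s)$ holds because, for each $\delta > 0$, all nearby events lie in
the future of $A(s-\delta)$ and in the past of $A(s+\delta)$.

A \emph{journey} is a piecewise smooth future-directed timelike curve $B(\tau)$,
$0 \leqslant \tau \leqslant T_B$, parametrized by Bob's proper time, which begins and
ends on $A$ and meets $A$ finitely many times.
If it lasts $T_A$ on Alice's clock, its \emph{aging factor} is
$\gamma \coloneqq T_A/T_B$.
Put
\begin{equation}
  a(\tau) \coloneqq \frac{d}{d\tau} u(B(\tau)) , \qquad
  b(\tau) \coloneqq \frac{d}{d\tau} v(B(\tau)) .
\end{equation}
The Doppler factors of the signals sent by Alice and by Bob, as functions of the
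sender's time, are
\begin{equation}
  \alpha_A\big(u(B(\tau))\big) = a(\tau) , \qquad \alpha_B(\tau) = 1/b(\tau) .
\end{equation}
Writing $\E$ for the average over $\tau \in [0,T_B]$, we have
\begin{equation}
\label{eq:means}
  \E[a] = \E[b] = \gamma .
\end{equation}
In particular, $a$ and $b$ cannot both be constant, for then $\rho$ would vanish
along the whole journey.

Let $k$ and $l$ be the tangent vectors of the rays to and from
$x \in D \setminus A$.
Let $\omega_k \coloneqq -\ip{k}{U}$ and $\omega_l \coloneqq -\ip{l}{U}$, evaluated
where the rays meet $A$.
In a variation through null geodesics, the inner product of the tangent with the
variation field is constant along the ray.
Therefore, at $x$,
\begin{equation}
\label{eq:grad}
  \nabla u = -k/\omega_k , \qquad \nabla v = -l/\omega_l .
\end{equation}
If $V$ is Bob's four-velocity and $\widetilde U$ is the parallel transport of $U$
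along the first ray, then $a = \ip{k}{V}/\ip{k}{\widetilde U}$, so
$\cosh(\ln a) \leqslant -\ip{V}{\widetilde U}$.
Thus $a$, and likewise $b$, is bounded away from $0$ and $\infty$ on each journey.

The following function on $D \setminus A$ depends on Alice alone:
\begin{equation}
\label{eq:kappa}
  \kappa \coloneqq -\tfrac12 \ip{\nabla u}{\nabla v}
         = \frac{-\ip{k}{l}}{2\,\omega_k\,\omega_l} .
\end{equation}
It is positive, since otherwise the two rays would form a single ray from $A$ to
$A$, contrary to (R).
Write $-\nabla u = a(V + \hat k)$ and $-\nabla v = b(V + \hat l)$, where
$\hat k, \hat l$ are unit vectors orthogonal to $V$.
Then
\begin{equation}
\label{eq:ab}
  \kappa = ab \left( 1 - \tfrac14 |\hat k + \hat l|^2 \right) \leqslant ab .
\end{equation}
For an inertial Alice in Minkowski space, $u = t - |\mathbf x|$,
$v = t + |\mathbf x|$ and $\kappa = 1$.

\subsection{Communication model}

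Both twins have average power $\overline P$ and bandwidth $W$, and both receivers
suffer white Gaussian noise of spectral density $\eta$.
As in~\cite{jarett+cover, kpk}, the worldlines are known in advance and the entire
signal is collected.
A Doppler factor $\alpha$ multiplies power by $\alpha^2$ and bandwidth by $\alpha$,
and hence the signal-to-noise ratio by $\alpha$.
With $\sigma \coloneqq \overline P/(\eta W)$, the capacities in nats per unit
bandwidth and per unit of the sender's time are
\begin{equation}
\label{eq:capacity}
  C_A(\sigma) \coloneqq \max_p \frac{1}{T_A} \int_0^{T_A} \ln\big(1 + \alpha_A(t)p(t)\big)\,dt ,
  \qquad
  C_B(\sigma) \coloneqq \max_p \E\big[\ln(1 + \alpha_B\, p)\big] .
\end{equation}
Here Alice's time is counted from the departure, and $p$ ranges over nonnegative
functions with average $\sigma$ on the sender's clock.
We take~\eqref{eq:capacity} as the definition of the two rates and refer
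to~\cite{jarett+cover, kpk} for its operational meaning.
Each maximum is attained by water-filling, $p = \max\{0, \lambda - 1/\alpha\}$, at a
suitable level $\lambda$.
We do not require $p$ to be positive throughout.

For either twin,
\begin{equation}
\label{eq:lowsnr}
  \lim_{\sigma \to 0} C(\sigma)/\sigma = \sup \alpha ,
\end{equation}
where $\sup$ is the essential supremum.
The upper bound follows from $\ln(1+z) \leqslant z$.
For the lower bound, spread the power evenly over the times at which $\alpha$ is
within $\delta$ of its supremum, and let $\delta \to 0$ after $\sigma \to 0$.

\subsection{The Jarett--Cover inequality}

We say that \emph{the Jarett--Cover inequality holds for Alice} if
\begin{equation}
\label{eq:JC}
  C_A(\sigma) > C_B(\sigma) \quad \text{for every journey and every } \sigma > 0 .
\end{equation}
Equivalently, at equal power she always spends less energy per bit than Bob.

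The validity of~\eqref{eq:JC} will depend on tidal forces.
We fix the sign of the curvature tensor so that the Jacobi equation along a geodesic
with tangent $V$ reads $J'' = -R(J,V)V$.
For a unit timelike vector $V$ and a unit vector $e \perp V$, let
\begin{equation}
  \K(V,e) \coloneqq \ip{R(e,V)V}{e} .
\end{equation}
The tidal force is \emph{compressive} if $\K(V,e) > 0$: nearby free particles with
four-velocity $V$, separated along $e$, then accelerate toward each other.
We write $\K \leqslant K$ if this bound holds for all such $V, e$ at all events.

\section{Proof and converse of the Jarett--Cover inequality: Freely falling case}

\begin{theorem}
\label{thm:main}
Let $M$ be convex and let Alice's worldline be a geodesic.
\begin{enumerate}
\item[(a)]
If $\K \leqslant 0$, then $C_A(\sigma) > C_B(\sigma)$ for every journey and every
$\sigma > 0$.
\item[(b)]
Let $K > 0$ and $0 < r < \pi/(2\sqrt K)$.
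If $\K \leqslant K$, then for every journey on which $\rho \leqslant r$ and every
$\sigma > 0$,
\begin{equation}
\label{eq:handicap}
  C_A(\sigma) > C_B\big( \sigma \cos^2(\sqrt K r) \big) .
\end{equation}
For each $K$ and $r$, this statement becomes false if $\cos^2(\sqrt K r)$ is replaced
by a larger number.
\item[(c)]
Suppose that $\K(U,e) > 0$ for some $e$ at an event $o$ of Alice's worldline, and let
$m > 1$.
Then every neighborhood of $o$ contains journeys, with $\gamma$ arbitrarily close to
$m$, such that
\begin{equation}
\label{eq:reversal}
  C_A(\sigma) \leqslant \ln(1+m\sigma) < C_B(\sigma) \quad \text{for all } \sigma > 0 .
\end{equation}
\end{enumerate}
In particular, the Jarett--Cover inequality holds for all freely falling observers
in $M$ if and only if $\K \leqslant 0$.
\end{theorem}

Part (c) applies in any spacetime after restriction to a convex neighborhood of $o$.
We begin by reducing the comparison of capacities to a statement about $\kappa$.
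This step needs neither convexity nor free fall.

\begin{lemma}
\label{lem:criterion}
Assume (R).
\begin{enumerate}
\item[(i)]
If $\kappa \geqslant \mu > 0$ at all events of a journey outside $A$, then
$C_A(\sigma) > C_B(\mu\sigma)$ for all $\sigma > 0$.
\item[(ii)]
If $\kappa(x) < 1$ for some $x \in D \setminus A$, then on some journey
$C_B(\sigma) > C_A(\sigma)$ for all sufficiently small $\sigma$.
\end{enumerate}
Thus~\eqref{eq:JC} holds if and only if $\kappa \geqslant 1$ on $D \setminus A$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
(i) Let $\lambda$ be Alice's water level and put
$\psi(\alpha) \coloneqq \max_{p \geqslant 0} \{ \ln(1+\alpha p) - p/\lambda \}$.
This function vanishes for $\alpha \leqslant 1/\lambda$ and is strictly increasing for
$\alpha \geqslant 1/\lambda$.
Alice's optimal power attains the maximum at each instant, and her time element is
$a\,d\tau$, so
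\begin{equation}
  C_A(\sigma) = \frac{\sigma}{\lambda} + \frac{\E[a\,\psi(a)]}{\E[a]} .
\end{equation}
Write Bob's power as $\mu p$ with $\E[p] = \sigma$.
The definition of $\psi$ and the bound $\mu/b \leqslant a$ from~\eqref{eq:ab} give the
first two inequalities in
\begin{equation}
\label{eq:chain}
  C_B(\mu\sigma) - \frac{\sigma}{\lambda}
  \leqslant \E[\psi(\mu/b)]
  \leqslant \E[\psi(a)]
  \leqslant \frac{\E[a\,\psi(a)]}{\E[a]} .
\end{equation}
The third is Chebyshev's inequality: for an independent copy $a'$ of $a$,
\begin{equation}
  \E[a\,\psi(a)] - \E[a]\,\E[\psi(a)]
  = \tfrac12 \E\big[ (a-a')(\psi(a)-\psi(a')) \big] \geqslant 0 .
\end{equation}
Since $\sigma > 0$, the event $a > 1/\lambda$ has positive probability, and on it the
last product is positive unless $a' = a$.
Equality in the third step of~\eqref{eq:chain} therefore forces $a$ to be a constant
larger than $1/\lambda$.
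Equality in the second step then forces $b = \mu/a$ to be constant as well, which is
impossible.

(ii) Take a journey through $x$.
Choose a slightly later event $x'$ on it, so that the arc from $x$ to $x'$ lies in a
convex open subset of $D \setminus A$, and replace this arc by the timelike geodesic
within that subset.
Let $m$ exceed the supremum of $a$ on the resulting journey.
At $x$, the vector
\begin{equation}
  V_m \coloneqq -\frac12 \left( \frac{m}{\kappa} \nabla v + \frac1m \nabla u \right)
\end{equation}
is future-directed, unit and timelike, with $du(V_m) = m$ and
$dv(V_m) = \kappa(x)/m$.
Now let Bob leave $x$ along the geodesic with velocity $V_m$, follow it for a proper
time $\delta$, and then take the geodesic to $x'$.
As $\delta \to 0$, the latter converges smoothly to the geodesic from $x$ to $x'$.
Hence $\sup \alpha_A \to m$, whereas $\sup \alpha_B \geqslant m/\kappa(x) > m$.
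For small $\delta$ the claim follows from~\eqref{eq:lowsnr}.
\end{proof}

\begin{remark}
\label{rem:flat}
For $\kappa = \mu = 1$, the pointwise comparison of Doppler factors and the change of
clock in~\eqref{eq:chain} are the two effects used in~\cite[Lemma~3]{li}.
The proof of (i) also covers closed trajectories in Minkowski space that avoid Alice,
as allowed in~\cite{kpk}.
For them~\eqref{eq:means} still holds, and equality in~\eqref{eq:chain} forces
$a = b = 1$, which means that Bob is at rest.
\end{remark}

\begin{lemma}
\label{lem:curvature}
Let $M$ be convex, let $A$ be a geodesic, and let $\K \leqslant K$ with
$K \geqslant 0$.
Then $\kappa \geqslant \cos^2(\sqrt K \rho)$ at every $x \in D \setminus A$ with
$\sqrt K \rho < \pi/2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:curvature}]
For $K = 0$, read the formulas below as their limits.
Let $x_- \coloneqq A(u(x))$, and let $\ell(\xi)$, $0 \leqslant \xi \leqslant 1$, be the
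ray from $x$ to Alice.
On the causal future of $x_-$ define
\begin{equation}
  L \coloneqq \sqrt{-2\Sigma(x_-,\cdot)} , \qquad
  F \coloneqq \frac{1 - \cos(\sqrt K L)}{K} , \qquad
  f \coloneqq F \circ \ell .
\end{equation}
As $F$ is a smooth function of $\Sigma$, the function $f$ is smooth on $[0,1]$.
For $\xi > 0$, the event $\ell(\xi)$ is reached from $x_-$ by a broken null geodesic,
so it lies in the chronological future of $x_-$.
There $\nabla L = -n$, where $n$ is the future unit tangent of the geodesic from
$x_-$.
Thus $L$ increases along $\ell$.
Since $A$ is a geodesic, its final value is $2\rho < \pi/\sqrt K$.

We claim that $f$ is concave.
This is the usual Hessian comparison argument (cf.~\cite{alias}).
Let $X \perp n$ be a unit vector at $\ell(\xi)$.
Let $J$ be the Jacobi field along the unit-speed geodesic from $x_-$ with $J(0) = 0$
and $J(L) = X$.
It is orthogonal to that geodesic.
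With $q(s) \coloneqq \sqrt K \cot(\sqrt K s)$, which satisfies $q' = -K - q^2$, we get
\begin{equation}
  -\Hess L(X,X) = \ip{J'(L)}{J(L)}
  \geqslant \int_0^L \big( |J'|^2 - K|J|^2 \big)\,ds
  = q(L) + \int_0^L |J' - qJ|^2\,ds
  \geqslant q(L) .
\end{equation}
The null vector $l$ is a multiple of $n + X$ for such an $X$, and
$\Hess L(n,\cdot) = 0$.
The claim follows from
\begin{equation}
  \Hess F(n+X,n+X)
  = \cos(\sqrt K L) + \frac{\sin(\sqrt K L)}{\sqrt K} \Hess L(X,X) \leqslant 0 .
\end{equation}

Since $f(0) = 0$, concavity gives $f'(0) \geqslant f(1) \geqslant f'(1)$.
Here
\begin{equation}
\label{eq:endpoints}
  f'(0) = -\ip{k}{l} , \qquad
  f(1) = \frac{2\sin^2(\sqrt K \rho)}{K} , \qquad
  f'(1) = \frac{\sin(2\sqrt K \rho)}{\sqrt K}\,\omega_l .
\end{equation}
Therefore $-\ip{k}{l} \geqslant 2\sin^2(\sqrt K\rho)/K$ and
$\omega_l \leqslant \tan(\sqrt K\rho)/\sqrt K$.
Reversing the time orientation gives the same bound for $\omega_k$.
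Substitution into~\eqref{eq:kappa} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) and inequality~\eqref{eq:handicap} follow from
Lemmas~\ref{lem:criterion}(i) and~\ref{lem:curvature}.

\smallskip
\emph{Sharpness in (b).}
By scaling, let $K = 1$.
Consider the region $|t| + \chi < \pi/2$ of anti-de Sitter space, with metric
\begin{equation}
  \frac{-dt^2 + d\chi^2 + \sin^2\!\chi \, d\Omega^2}{\cos^2\chi} ,
\end{equation}
for which $\K \equiv 1$.
The region is convex: in the projective coordinates
$(\tan t,\ \mathbf n \sin\chi/\cos t)$, where $\mathbf n \in S^2$ is the angular
position, it is a solid cylinder and its geodesics are straight lines.
For Alice at $\chi = 0$ we have $u = t - \chi$, $v = t + \chi$, $\rho = \chi$ and
$\kappa = \cos^2\chi$.
Radial motion satisfies $ab = \kappa$.

Let Bob move radially and turn around at $(t,\chi) = (0,r)$, with $b = m > 1$ before
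the turn and $a = m$ after it.
On the way out $du/dv \leqslant m^{-2}$, and on the way back
$dv/du \leqslant m^{-2}$.
He therefore leaves and rejoins Alice at times of absolute value at most
$r + 2r/(m^2-1)$, and the journey lies in the region if $m$ is large.
On it, $\rho \leqslant r$, $\sup\alpha_A = m$ and $\sup\alpha_B = m/\cos^2 r$.
By~\eqref{eq:lowsnr}, $C_B(\mu\sigma)/C_A(\sigma) \to \mu/\cos^2 r$ as
$\sigma \to 0$.
Thus every $\mu > \cos^2 r$ fails.

\smallskip
\emph{Part (c).}
Bob will go out so fast that this leg takes a negligible share of his time, and will
return so that he sees Alice at the constant Doppler factor $m$.

Put $K_0 \coloneqq \K(U,e) > 0$.
Take normal coordinates at $o = A(0)$ for an orthonormal basis beginning with $U, e$,
and call the first two coordinates $t, y$.
Alice moves along the $t$-axis.
Let $\Pi$ be the coordinate half-plane $\{(t,y,0,0) : y \geqslant 0\}$.
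For small $\eps > 0$, we work in the part of $\Pi$ where
\begin{equation}
\label{eq:box}
  |t|,\ y \leqslant \left( 2 + \frac{m^2+1}{m^2-1} \right) \eps .
\end{equation}
Estimates of vectors refer to their components, and implied constants depend only on
$m$ and on the metric near $o$.

\emph{Step 1: the rays.}
Since $\Sigma$ vanishes to second order on the diagonal, its value between $A(t+yw)$
and $(t,y)$ equals $y^2 H(w,t,y)$, where $H$ is smooth and $H(w,0,0) = (1-w^2)/2$.
By the implicit function theorem, $u = t + yw_-$ and $v = t + yw_+$ on $\Pi$, with
smooth functions $w_\pm(t,y)$ equal to $\pm1$ at $o$.
In particular, the restrictions of $u$ and $v$ to $\Pi$ are smooth up to $y = 0$.

Within coordinate distance $O(\eps)$ of $o$, the metric differs from the Minkowski
metric by $O(\eps^2)$ and the Christoffel symbols are $O(\eps)$.
A geodesic on $[0,1]$ between two such events, with coordinate chord $Y$, thus has
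coordinate acceleration $O(\eps\|Y\|^2)$ and velocity $Y + O(\eps^2\|Y\|)$.
The chords of the two rays are $y(-w_-,1)$ and $y(w_+,-1)$, and their velocities are
null.
It follows that $w_\pm = \pm1 + O(\eps^2)$.
Hence $\rho$, $\omega_k$ and $\omega_l$ are all $y(1+O(\eps^2))$, and along the entire
rays
\begin{equation}
\label{eq:kl}
  k = \rho\big( \partial_t + \partial_y + O(\eps^2) \big) , \qquad
  l = \rho\big( \partial_t - \partial_y + O(\eps^2) \big) .
\end{equation}

\emph{Step 2: the value of $\kappa$.}
For $x \in \Pi \setminus A$, let $f(\xi) \coloneqq -\Sigma(x_-,\ell(\xi))$.
This is the function from the proof of Lemma~\ref{lem:curvature} with $K = 0$, and the
identities~\eqref{eq:endpoints} do not require a curvature bound.
Let $Z$ be the velocity of the geodesic from $x_-$ to $\ell(\xi)$, parametrized by
$s \in [0,1]$.
Let $J$ be the Jacobi field along it with $J(0) = 0$ and $J(1) = l$.
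Adding chords gives $Z = k + \xi l + O(\eps^2\rho)$.
In a parallel frame, the Jacobi equation gives $J(s) = sl + O(\rho^3)$, and
integration by parts gives $J'(1) = l + \int_0^1 sJ''\,ds$.
Since $l$ is null,
\begin{equation}
  f''(\xi) = -\ip{J'(1)}{l}
  = \int_0^1 s\,\ip{R(J,Z)Z}{l}\,ds
  = \tfrac43 K_0 \rho^4 + O(\eps\rho^4) .
\end{equation}
In the last step we used~\eqref{eq:kl}, the identity
$\ip{R(U-e,U+e)(U+e)}{U-e} = 4K_0$ at $o$, and the fact that the components of $R$
vary by $O(\eps)$.
Now $f'(0) = f(1) - \int_0^1 (1-\xi) f''\,d\xi$ and
$f'(1) = f(1) + \int_0^1 \xi f''\,d\xi$, where $f(1) = 2\rho^2$.
By~\eqref{eq:endpoints},
\begin{equation}
  -\ip{k}{l} = 2\rho^2 \left( 1 - \tfrac13 K_0\rho^2 + O(\eps^3) \right) , \qquad
  \omega_l = \rho \left( 1 + \tfrac13 K_0\rho^2 + O(\eps^3) \right) .
\end{equation}
By time reversal, $\omega_k$ has the same expansion as $\omega_l$.
Consequently,
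\begin{equation}
\label{eq:expansion}
  \kappa = 1 - K_0\, y^2 + O(\eps^3) .
\end{equation}

\emph{Step 3: the journey.}
Choose smooth null vector fields $n_\pm = \partial_t \pm \partial_y + O(\eps^2)$
tangent to $\Pi$, with $\ip{n_+}{n_-} = -2$.
By~\eqref{eq:grad} and~\eqref{eq:kl}, $-\nabla u = n_+ + O(\eps^2)$ and
$-\nabla v = n_- + O(\eps^2)$.
Any two null vectors satisfy $\ip{X}{Y} = -\frac12\ip{X-Y}{X-Y}$, so
\begin{equation}
\label{eq:dudv}
  du(n_+),\ dv(n_-) = O(\eps^4) , \qquad
  du(n_-),\ dv(n_+) = 2 + O(\eps^2) .
\end{equation}
For every $z > 0$, the vector $V(z) \coloneqq \frac12(z\,n_+ + z^{-1} n_-)$ is a
four-velocity tangent to $\Pi$.

Bob leaves $o$ along the integral curve of $V(\eps^{-3})$ and follows it until
$y = \eps$, at which point $t = \eps + O(\eps^3)$.
This takes proper time $O(\eps^4)$.
By~\eqref{eq:dudv}, on this leg
\begin{equation}
\label{eq:out}
  a = O(\eps) , \qquad \ln\alpha_B = 3\ln\eps + O(1) .
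\end{equation}
He returns along the integral curve of $V(z)$ with
\begin{equation}
  z \coloneqq \frac{du(n_-)}{m + \sqrt{m^2 - du(n_+)\,du(n_-)}} = \frac1m + O(\eps^2) .
\end{equation}
This function is smooth up to $y = 0$ and solves $du(V(z)) = m$, so $a = m$ exactly.
On this leg
\begin{equation}
\label{eq:speed}
  \frac{dt}{d\tau} = \frac{m + m^{-1}}{2} + O(\eps^2) , \qquad
  \frac{dy}{d\tau} = -\frac{m - m^{-1}}{2} + O(\eps^2) .
\end{equation}
Bob therefore stays in the region~\eqref{eq:box} and rejoins Alice after proper time
$2\eps/(m - m^{-1}) + O(\eps^3)$.
Moreover, $b = 1/m + O(\eps^2)$, and hence
$\hat k + \hat l = -\nabla u/a - \nabla v/b - 2V = O(\eps^2)$.
By~\eqref{eq:ab}, $ab = \kappa\,(1 + O(\eps^4))$.
Together with~\eqref{eq:expansion}, this gives on the return leg
\begin{equation}
\label{eq:back}
  \ln\alpha_B = \ln m + K_0\,y^2 + O(\eps^3) .
\end{equation}

\emph{Step 4: the capacities.}
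The outward leg takes a fraction $O(\eps^3)$ of Bob's time.
From~\eqref{eq:out}, \eqref{eq:speed} and~\eqref{eq:back},
\begin{equation}
  \gamma = \E[a] = m + O(\eps^3) , \qquad
  \E[\ln\alpha_B] = \ln m + \tfrac13 K_0\,\eps^2 + O\big( \eps^3 \ln(1/\eps) \big) .
\end{equation}
For all small $\eps$, then, $\E[\ln\alpha_B] > \ln m$, while
$\alpha_A \leqslant m$ throughout.
Concavity of the logarithm gives $C_A(\sigma) \leqslant \ln(1+m\sigma)$.
Constant power and convexity of $s \mapsto \ln(1 + \sigma\exp s)$ give
\begin{equation}
  C_B(\sigma) \geqslant \E[\ln(1+\sigma\alpha_B)]
  \geqslant \ln\big( 1 + \sigma \exp \E[\ln\alpha_B] \big) > \ln(1+m\sigma)
\end{equation}
for every $\sigma > 0$.
This proves~\eqref{eq:reversal}.
The final assertion of the theorem follows from (a) and (c), because every future
unit timelike vector is the four-velocity of a freely falling observer.
\end{proof}

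We record what the results say about two familiar classes of spacetimes.

\begin{corollary}
\label{cor:examples}
\leavevmode
\begin{enumerate}
\item[(i)]
Let $M$ be convex, with $\operatorname{Ric}(V,V) \geqslant 0$ for all timelike $V$
(for instance, Ricci-flat).
Then~\eqref{eq:JC} holds for all freely falling observers if and only if $M$ is flat.
\item[(ii)]
Let $M$ be a Robertson--Walker spacetime with scale factor $S(t)$, whose spatial
sections are Euclidean or hyperbolic space.
Then~\eqref{eq:JC} holds for a comoving Alice if and only if $d^2S/dt^2 \geqslant 0$
along her worldline.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(i) A flat spacetime has $\K = 0$.
Conversely, suppose $\K \leqslant 0$.
For a unit timelike $V$, the sum of $\K(V,e_i)$ over any orthonormal basis of
$V^\perp$ is $\operatorname{Ric}(V,V) \geqslant 0$, so $\K = 0$.
The polynomial $\ip{R(X,Y)Y}{X}$ then vanishes whenever $Y$ is timelike, hence
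identically, and so $R = 0$.
Now apply Theorem~\ref{thm:main}.

(ii) Let $\zeta$ be conformal time, $dt = S\,d\zeta$, and let $\chi$ be the comoving
distance from Alice.
Rays follow the unique spatial geodesics at unit conformal speed, so (R) holds with
$u = t(\zeta-\chi)$ and $v = t(\zeta+\chi)$.
Regarding $S$ as a function of $\zeta$, we find
\begin{equation}
  \kappa = \frac{S(\zeta-\chi)\,S(\zeta+\chi)}{S(\zeta)^2} .
\end{equation}
Thus $\kappa \geqslant 1$ on $D \setminus A$ exactly when $\ln S$ is convex in $\zeta$
on the interval covered by $A$.
Since $d(\ln S)/d\zeta = dS/dt$, Lemma~\ref{lem:criterion} gives the claim.
\end{proof}

\section{Range of the two capacities: Prescribed aging factor}

We next ask what the twins can conclude about their capacities by comparing their
clocks.
Define
\begin{equation}
  \varphi(s) \coloneqq \ln(1+s) - \frac{2s}{1+s} .
\end{equation}
As $\varphi(0) = 0$ and $\varphi'(s) = (s-1)/(1+s)^2$, this function has a unique
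positive zero $s_* = 3.92\ldots$, is negative on $(0,s_*)$, and is positive beyond.

\begin{theorem}
\label{thm:range}
\leavevmode
\begin{enumerate}
\item[(a)]
Assume (R) and $\kappa \geqslant 1$, as holds in the setting of
Theorem~\ref{thm:main}(a).
If a journey has aging factor $\gamma$ and $\gamma\sigma \geqslant s_*$, then
\begin{equation}
\label{eq:separation}
  \ln(1+\sigma/\gamma) \leqslant C_B(\sigma) < \ln(1+\gamma\sigma) \leqslant C_A(\sigma) .
\end{equation}
\item[(b)]
Let Alice be inertial for all time in Minkowski space, and fix $\gamma > 1$ and
$\sigma > 0$.
If $\gamma\sigma \geqslant s_*$, the closure of the set of pairs
$(C_A(\sigma),C_B(\sigma))$ over all journeys with aging factor $\gamma$ is
\begin{equation}
\label{eq:strip}
  \big[ \ln(1+\gamma\sigma),\, \infty \big) \times
  \big[ \ln(1+\sigma/\gamma),\, \ln(1+\gamma\sigma) \big] .
\end{equation}
If $\gamma\sigma < s_*$, the closure still contains~\eqref{eq:strip}, but some journey
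with aging factor $\gamma$ has $C_B(\sigma) > \ln(1+\gamma\sigma)$.
\end{enumerate}
\end{theorem}

Under the conditions of (a), Alice on any journey thus outperforms Bob on any other
journey with the same aging factor.
On the other hand, by (b), no aging factor guarantees a positive lower bound on
$C_A - C_B$.

\begin{proof}[Proof of Theorem~\ref{thm:range}]
(a) The outer inequalities come from transmission at a constant rate
(cf.~\cite{jarett+cover}).
The powers $\gamma\sigma/\alpha_A$ and $\sigma/(\gamma\alpha_B)$ have average $\sigma$
on the respective clocks, and they achieve $\ln(1+\gamma\sigma)$ and
$\ln(1+\sigma/\gamma)$.

For the middle inequality, let $h(z) \coloneqq \ln(1+z^2)$ and
$z_0 \coloneqq \sqrt{\gamma\sigma} > 1$.
The function $h$ is convex on $[0,1]$ and strictly concave on $[1,\infty)$.
Its tangent at $z_0$ lies strictly above it on $[1,\infty) \setminus \{z_0\}$ and takes
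the value $\varphi(\gamma\sigma) \geqslant 0 = h(0)$ at $0$.
By convexity, the tangent also lies strictly above $h$ on $(0,1]$.
Let $p$ be Bob's optimal power.
We have $1/b \leqslant a$ by~\eqref{eq:ab}, and $\E[\sqrt{ap}\,] \leqslant z_0$ by the
Cauchy--Schwarz inequality and~\eqref{eq:means}.
Hence
\begin{equation}
  C_B(\sigma) \leqslant \E\big[ h(\sqrt{ap}\,) \big]
  \leqslant h(z_0) + h'(z_0)\big( \E[\sqrt{ap}\,] - z_0 \big)
  \leqslant \ln(1+\gamma\sigma) .
\end{equation}
Equality in the third step requires $p = \sigma a/\gamma > 0$.
Equality in the second then requires $ap = z_0^2$, and in the first $b = 1/a$.
Both $a$ and $b$ would be constant, which is impossible.

(b) In Minkowski space, any constants $a, b > 0$ with $ab \geqslant 1$ are realized,
away from Alice, by the planar motion with polar coordinates $(\rho,\theta)$ given by
\begin{equation}
  \frac{dt}{d\tau} = \frac{a+b}{2} , \qquad
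  \frac{d\rho}{d\tau} = \frac{b-a}{2} , \qquad
  \rho\,\frac{d\theta}{d\tau} = \sqrt{ab-1} .
\end{equation}
If $ab = 1$, the motion is radial and may begin or end at Alice.

An interior point of~\eqref{eq:strip} has the form
$(\ln(1+\gamma\sigma) + \Delta,\ \ln(1+\sigma/b_0))$ with $\Delta > 0$ and
$1/\gamma < b_0 < \gamma$.
For large $N$, take three consecutive legs on which $(a,b)$ equals $(1/N,N)$,
$(a_0,b_0)$ and $(N,1/N)$.
Let them occupy fractions $w_1$, $w_2 = 1 - w_1 - w_3$ and $w_3$ of Bob's time, where
\begin{equation}
  w_3 \coloneqq \frac{\gamma\Delta}{N\ln N} , \qquad
  w_1 \coloneqq \frac{\gamma - b_0 + w_3(b_0 - 1/N)}{N - b_0} , \qquad
  a_0 \coloneqq \frac{\gamma - w_1/N - w_3 N}{w_2} .
\end{equation}
Then $\E[a] = \E[b] = \gamma$.
As $N \to \infty$, we have $0 < w_1 = O(1/N)$ and $a_0 \to \gamma$, so eventually
$a_0 b_0 > 1$.
The radius returns to zero because $\E[a] = \E[b]$.
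It is positive at both ends of the middle leg, and hence on all of it.
We have therefore defined a journey with aging factor $\gamma$.

If a sender has Doppler factors $\alpha_i$ during fractions $\pi_i$ of his or her time,
then
\begin{equation}
\label{eq:entropy}
  0 \leqslant C(\sigma) - \sum_i \pi_i \ln(1+\alpha_i\sigma)
    \leqslant \sum_i \pi_i \ln\frac{1}{\pi_i} .
\end{equation}
The lower bound is given by constant power.
For the upper bound, the average power on part $i$ is at most $\sigma/\pi_i$, so the
average rate there is at most
$\ln(1+\alpha_i\sigma/\pi_i) \leqslant \ln(1+\alpha_i\sigma) + \ln(1/\pi_i)$.
Bob's fractions are the $w_i$.
Alice's are $w_1/(\gamma N)$, $w_2 a_0/\gamma$ and $\Delta/\ln N$.
In both cases the middle fraction tends to $1$, so the right side
of~\eqref{eq:entropy} tends to $0$.
The last leg contributes $\Delta\ln(1+N\sigma)/\ln N \to \Delta$ to Alice's sum and
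$O(1/N)$ to Bob's, and the first leg contributes $o(1)$ to each.
Thus
\begin{equation}
  C_A(\sigma) \to \ln(1+\gamma\sigma) + \Delta , \qquad
  C_B(\sigma) \to \ln(1+\sigma/b_0) .
\end{equation}
The closure therefore contains~\eqref{eq:strip} for every $\sigma > 0$.
By (a), it equals~\eqref{eq:strip} when $\gamma\sigma \geqslant s_*$.

Finally, let $\gamma\sigma < s_*$.
Take two radial legs, $(1/N,N)$ and $(a_0,1/a_0)$, with fractions $w$ and $1-w$, where
now
\begin{equation}
  a_0 \coloneqq \frac{\gamma N - 1}{N - \gamma} , \qquad
  w \coloneqq \frac{(\gamma^2-1)N}{\gamma N^2 - 2N + \gamma} .
\end{equation}
Substitution gives $\E[a] = \E[b] = \gamma$; in particular,
$a_0 = (\gamma - w/N)/(1-w)$.
If Bob is silent on the way out and uses constant power on the way back, then, as
$N \to \infty$,
\begin{equation}
  C_B(\sigma) \geqslant (1-w) \ln\!\left( 1 + \frac{\sigma(\gamma - w/N)}{(1-w)^2} \right)
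  = \ln(1+\gamma\sigma) - w\,\varphi(\gamma\sigma) + o(w) .
\end{equation}
Since $\varphi(\gamma\sigma) < 0$, this exceeds $\ln(1+\gamma\sigma)$ for large $N$.
\end{proof}

\section{Concluding remarks}

It was also asked in~\cite{kpk} whether Alice's advantage survives at infinite
bandwidth.
By~\eqref{eq:lowsnr}, the rate $W C(\sigma)$ tends to $(\overline P/\eta)\sup\alpha$ as
$W \to \infty$.
If $\kappa \geqslant 1$, then~\eqref{eq:ab} gives
$\sup\alpha_B \leqslant \sup\alpha_A$, so the weak inequality survives.
The strict one does not, since $ab = 1$ on every radial journey in Minkowski space.

Three questions are not settled here.
We have not determined the full range of capacity pairs when $\gamma\sigma < s_*$.
The journeys in Theorem~\ref{thm:main}(c) need an outward Lorentz factor of order
$\eps^{-3}$, and we do not know the smallest speed that allows a reversal in a given
tidal field.
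Lastly, assumption (R) excludes gravitational lensing with multiple images.
When several rays join the twins, each with its own delay and Doppler factor, the
channel model itself has to be extended before the two capacities can be compared.

\begin{thebibliography}{99}

\bibitem{shannon}
C. E. Shannon, Communication in the presence of noise,
Proc. IRE \textbf{37} (1949) 10--21.

\bibitem{jarett+cover}
K. Jarett and T. M. Cover, Asymmetries in relativistic information flow,
IEEE Trans. Inf. Theory \textbf{27} (1981) 152--159.

\bibitem{kpk}
M. Kova\v{c}evi\'c, I. Pinelis, and M. Kountouris,
An information-theoretic analog of the twin paradox,
EPL \textbf{146} (2024) 42002; arXiv:2309.11862.

\bibitem{li}
A. Li, Y. Chen, E. Uysal, and M. Skoglund,
Information freshness on the light cone, arXiv:2612.43778.

\bibitem{gomes}
H. Gomes, Boomeranging through the Earth: when free fall doesn't maximize proper time,
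arXiv:2609.04231.

\bibitem{perlick}
V. Perlick, On the radar method in general-relativistic spacetimes, arXiv:0708.0170.

\bibitem{synge}
J. L. Synge, \emph{Relativity: The General Theory}, North-Holland, 1960.

\bibitem{alias}
L. J. Al\'ias, A. Hurtado, and V. Palmer,
Geometric analysis of Lorentzian distance function on spacelike hypersurfaces,
arXiv:0802.4376.

\bibitem{harris}
S. G. Harris, A triangle comparison theorem for Lorentz manifolds,
Indiana Univ. Math. J. \textbf{31} (1982) 289--308.

\bibitem{alexander+bishop}
S. B. Alexander and R. L. Bishop,
Lorentz and semi-Riemannian spaces with Alexandrov curvature bounds, arXiv:0804.2493.

\bibitem{beran}
T. Beran, M. Kunzinger, A. Ohanyan, and F. Rott,
The equivalence of smooth and synthetic notions of timelike sectional curvature bounds,
arXiv:2403.18077.

\bibitem{oneill}
B. O'Neill, \emph{Semi-Riemannian Geometry with Applications to Relativity},
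Academic Press, 1983.

\end{thebibliography}

\end{document}
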